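\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{Learning One Class from its Estimated Mean:\\ Sharp Stability and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we strengthen the theorem of Bauman and Bauman, which identifies a linearly separable class as the largest set having exactly its mean. For a family of classes that includes all log-concave ones, we prove that an error $\delta$ in the mean costs $O(\delta^{2/3})$ in precision and recall, and that the exponent is optimal. The bound does not depend on the dimension, on the probability of the class, or on the distribution of the other elements. Next, we show that with $l$ labeled points from a log-concave class in $\R^n$, the corresponding linear program has error $\tilde O(\sqrt{n/l}+l^{-1/3})$, even if an adversary places the other elements. Finally, we prove that no method that sees the labeled points only through their mean can improve either term by more than logarithmic factors.
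\end{abstract}

\section{Introduction}

In semi-supervised one-class learning, we receive a few elements of a class $A$ and must find its remaining elements in a large unlabeled set. Bauman and Bauman \cite{BB} showed that linear separability is equivalent to having the largest probability among the sets with a prescribed mean. A linearly separable class can therefore be recovered from its mean by linear programming.

That theorem requires the exact mean and the exact maximum, whereas the algorithm is run on the mean of a labeled sample. The effect of this substitution is studied in \cite{BB} by experiment. Here we determine it. In one-class problems the class may be very rare, and there is usually no model for the other elements. We therefore measure the error relative to the size of the class, and our main results make distributional assumptions on the class alone.

The contributions of this paper are as follows:
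\begin{itemize}
\item A stable form of the theorem of \cite{BB} (Theorem~\ref{stable}). Suppose the mean of a set is within Mahalanobis distance $\delta$ of the mean of $A$, and the set is maximal up to a factor $1+\eta$. If $A$ is regular, for instance log-concave, the relative error is $O(\delta^{2/3}+\sqrt\eta)$. Both exponents are optimal.
\item A geometric lemma saying that a log-concave law has few essentially different steep boundaries (Lemma~\ref{few}).
\item A guarantee for the linear program of \cite{BB} (Theorem~\ref{sample}). For a log-concave class, $\tilde O(n/\eps^2+1/\eps^3)$ labeled points give precision and recall $1-\eps$. The other points may have any number and position that keep the class separable.
\item A lower bound $\Omega(n/\eps^2+1/\eps^3)$ for every method based on the sample mean (Theorem~\ref{lower}).
\end{itemize}

\section{Related work}

Earlier work falls into two groups. The first concerns the exact mean. Chow \cite{Chow} proved that a half-space of the Boolean cube is determined by its size and first moments. The largest probability of a fuzzy set with a given mean is the zonoid depth of Koshevoy and Mosler \cite{KM}, which is computed by linear programming in \cite{DKM}. Existence and uniqueness of a half-space with a given mean are treated in \cite{KT,GHS}.

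The second group concerns estimated moments. Robust versions of Chow's theorem on the cube are proved in \cite{DDFS,DK}. When the whole distribution is isotropic and log-concave, Diakonikolas, Kane and Stewart \cite{DKS} bound the absolute error by the square root of the error in the unnormalized moments, with sharper results in the Gaussian case. Applied to a sample mean, a square-root bound gives the rate $(n/l)^{1/4}$, that is, $n/\eps^4$ labeled points, even for a class of constant probability.

The closest work is that of Zheng \cite{Zheng} on agnostic learning. For a log-concave distribution and a half-space of probability at most $1/2$, it combines constant-accuracy estimates of the class mean and covariance with the dual of the zonoid depth. Its identity for the dual objective is an exact-mean counterpart of our Lemma~\ref{basic}. The balanced restriction and the disc on the boundary that we use for Theorem~\ref{stable}(c) also appear there. Other methods learn from positive examples by using more than their mean \cite{Liu,CDS,LMZ}, and our lower bound does not apply to them.

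Unlike the stability results above, Theorems~\ref{stable}(b) and~\ref{sample} allow an arbitrary distribution outside the class. To our knowledge, the exponent $2/3$ and the rate $\sqrt{n/l}+l^{-1/3}$ are new even as worst-case bounds over half-spaces under log-concave distributions. The main external tool is a Gaussian comparison theorem of Bizeul and Klartag \cite{BK}.

\section{Algorithm}

Let $P$ be a probability measure on $\R^n$, $n\ge2$, with a finite first moment. As in \cite{BB}, a fuzzy set is a measurable function $h:\R^n\to[0,1]$, and $h_A$ is the indicator of a set $A$. We write
\[
P(h)=\int h\,dP,\qquad \mu(h)=\frac1{P(h)}\int xh\,dP,\qquad W_\alpha=\{h: P(h)>0,\ \mu(h)=\alpha\}.
\]
The algorithm takes an estimate $\alpha$ of $\mu(A)$ and maximizes $P(h)$ over $W_\alpha$. For a class with $P(A)>0$, let $P_A$ and $\E_A$ denote the law and expectation conditioned on $A$. The error of $h$ is
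\begin{equation}\label{err}
\err(h)=\frac1{P(A)}\int|h-h_A|\,dP=2\,\E_A(1-h)+\frac{P(h)}{P(A)}-1 .
\end{equation}
Precision and recall are both at least $1-\err(h)$.

We put $f_\pm=\max(\pm f,0)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameter $K$ of Definition~\ref{regular} when it is present, and are absolute otherwise. A law is \emph{log-concave} if it has a log-concave density, and \emph{isotropic} if it has mean $0$ and covariance $I$. We use the following known facts.

\begin{itemize}
\item[(F1)] Log-concavity is preserved by surjective affine maps, convolution, and conditioning on a convex set. Under a log-concave law, every affine function has a log-concave distribution function \cite{LV}.
\item[(F2)] For $Y$ log-concave and $f$ affine, $\Pr\big(|f(Y)|>t\,(\E f(Y)^2)^{1/2}\big)\le Ce^{-ct}$. In dimensions one and two, an isotropic log-concave density is at most $Ce^{-c|y|}$ \cite{LV}.
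\item[(F3)] An isotropic log-concave density on $\R^k$ is at most $C^k$ \cite{KL}.
\item[(F4)] Let $Y$ be isotropic log-concave and $G$ standard Gaussian in $\R^n$. Then $\E\phi(G)\le C\log n\cdot\E\phi(Y)$ for every convex, positively homogeneous $\phi:\R^n\to[0,\infty)$ \cite[Corollary 1.6]{BK}.
\end{itemize}

\subsection{Linear Separability and Near-Maximum by Probability}

\begin{definition}
A class $A$ is \emph{linearly separable} by a nonzero affine function $u$ if, almost everywhere, $u\ge0$ on $A$ and $u\le0$ outside $A$.
\end{definition}

\begin{definition}
Let $D(\alpha)=\sup_{h\in W_\alpha}P(h)$. A function $h\in W_\alpha$ is \emph{$\eta$-maximal} if $D(\alpha)\le(1+\eta)P(h)$, and \emph{maximal} if this holds with $\eta=0$.
\end{definition}

We first recall the standard dual formula for the zonoid depth.

\begin{lemma}\label{dual}
If $W_\alpha\neq\emptyset$, then $D(\alpha)=\inf\{\int v_+\,dP: v\text{ affine},\ v(\alpha)=1\}$.
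\end{lemma}

\begin{proof}
The fuzzy sets form a convex, weak$^*$ compact subset of $L^\infty(P)$. The function $F(h,b)=\int(1+b^T(x-\alpha))h\,dP$ is affine and continuous in each argument. Its infimum over $b\in\R^n$ is $P(h)$ if $\int(x-\alpha)h\,dP=0$, and $-\infty$ otherwise. Its supremum over $h$ is $\int(1+b^T(x-\alpha))_+dP$. The minimax theorem \cite{Sion} gives the claim.
\end{proof}

\begin{lemma}\label{basic}
Let $A$ be linearly separable by $u$, let $\mu=\mu(A)$, and let $h\in W_\alpha$ with $u(\alpha)>0$. Then
\begin{equation}\label{mass}
P(h)/P(A)\le u(\mu)/u(\alpha).
\end{equation}
If $h$ is also $\eta$-maximal with $\eta>0$, then there is an affine $v$ such that $v(\alpha)=u(\alpha)$, $\E_Av_+\le(1+2\eta)u(\mu)$, and
\begin{equation}\label{key}
\E_Av_-+\frac1{P(A)}\int_{A^c}v_+\,dP+\E_A\big[(u+v_+)(1-h)\big]\le (u-v)(\mu)+4\eta\,u(\mu).
\end{equation}
\end{lemma}

\begin{proof}
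Put $I(f)=\int f\,dP/P(A)$, $r=P(h)/P(A)$, and
\[
a=I\big(u(h_A-h)\big)=u(\mu)-ru(\alpha).
\]
The integrand is nonnegative, so $a\ge\E_A[u(1-h)]\ge0$. This proves (\ref{mass}).

By Lemma~\ref{dual} and scaling, there is $v$ with $v(\alpha)=u(\alpha)$ and
\[
I(v_+)\le(1+2\eta)ru(\alpha)\le u(\mu)-a+2\eta u(\mu).
\]
This bounds $\E_Av_+$. Subtracting $v(\mu)=\E_Av$, we get
\[
\E_Av_-+I\big(v_+(1-h_A)\big)+a\le(u-v)(\mu)+2\eta u(\mu).
\]
Since $I(vh)=ru(\alpha)$, we also have $\E_A[v_+(1-h)]\le I(v_+-vh)\le2\eta u(\mu)$. Adding the last two inequalities gives (\ref{key}).
\end{proof}

For $\alpha=\mu$, inequality (\ref{mass}) recovers the maximality of $A$ proved in \cite{BB}, provided that $A$ does not lie in the separating hyperplane.

\subsection{Detecting the Class by an Approximate Mean}

Let $Q$ be a law with finite second moments and invertible covariance. For affine $f,g$, let $\|f\|$ and $\langle f,g\rangle$ be the norm and inner product of $L^2(Q)$, and let
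\[
[f,g]=\big(\|f\|^2\|g\|^2-\langle f,g\rangle^2\big)^{1/2}.
\]
If $Q$ is isotropic, then $\|f\|^2=f(0)^2+|\nabla f|^2$.

\begin{definition}\label{regular}
The law $Q$ is \emph{$K$-regular}, where $K\ge1$, if for all affine $f,g$
\[
\|f\|\cdot Q(|f|\le1)\le K\qquad\text{and}\qquad[f,g]\cdot Q(f^2+g^2\le1)\le K .
\]
\end{definition}

\begin{lemma}\label{lcreg}
Suppose every isotropic affine image of $Q$ in dimension one or two has density at most $b/(1+|y|)$, where $b\ge1$. Then $Q$ is $Cb$-regular. In particular, by (F2), all log-concave laws are $K$-regular for one absolute constant $K$.
\end{lemma}

\begin{proof}
Let $Y$ be a vector of one or two orthonormal affine functions. Rotate it so that $\E Y=\beta e_1$ with $\beta\ge0$. Its covariance is then diagonal, with first entry $\sigma^2=1-\beta^2$ and second entry, if any, equal to $1$. If $\sigma=0$, then $|Y|\ge1$ almost surely. Otherwise the density of $Y$ is at most $b/(\sigma+|y_1-\beta|)$. On the ball $|y|\le1/2$ this is at most $4b$, because either $\sigma\ge1/2$ or $\beta\ge3/4$.

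Hence orthonormal $f_1,f_2$ satisfy $Q(|f_i|\le s)\le Cbs$ for all $s>0$. They also satisfy $Q(|f_1|\le s,|f_2|\le t)\le Cbst$. For $s,t\le1/3$ this follows from the planar density bound, and otherwise from the one-dimensional estimate. Finally, a rotation of the pair $(f,g)$ changes neither $f^2+g^2$ nor $[f,g]$, so it suffices to check Definition~\ref{regular} for orthogonal pairs.
\end{proof}

The lemma also covers some heavy-tailed classes, such as multivariate Student laws with a fixed number $\nu>2$ of degrees of freedom.

\begin{definition}
Let $Q$ be $K$-regular and $\eps,\tau>0$. An affine function $w$ is an \emph{$(\eps,\tau)$-wall} if
\[
\|w\|\le64K,\qquad Q(w\le\tau)\ge\eps/2,\qquad Q(w\le-\tau)\le\eps/4 .
\]
\end{definition}

The next lemma shows that the algorithm can fail only by cutting off a corner between two walls. It allows $P_A$ to differ from $Q$, so that it also applies to a sample.

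\begin{lemma}\label{corner}
Let $Q$ be isotropic and $K$-regular, $0<\eps\le1$, and $\xi=\eps/(32K)$. Let $A$ be linearly separable by $u$ with $\|u\|=1$, and put $\mu=\mu(A)$. Assume that $|\mu|,|\alpha|\le\xi$ and that $|P_A(S)-Q(S)|\le\xi$ for every intersection $S$ of at most four closed half-spaces.

Suppose some $\xi^2$-maximal $h\in W_\alpha$ has $\err(h)\ge3\eps$. Then there are an affine $v$ with $v(\alpha)=u(\alpha)$ and a number $\tau\in\{2^j:j\in\mathbb Z\}$ such that $u$ and $v$ are $(\eps,\tau)$-walls. Moreover, $\Delta=(u-v)(\mu)$ and $\theta=\|u-v\|$ satisfy
\begin{gather}
c\eps\le\tau\le C\Delta/\eps,\qquad\theta\le C[u,v],\qquad\eps\theta\le C\tau^2,\label{c1}\\
\int_{uv<0}|v|\,dP\le2\Delta\,P(A).\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
Every nonzero affine $f$ satisfies $P_A(|f|\le\|f\|/(4K))\le1/4+\xi\le1/2$. Together with isotropy, this gives
\begin{equation}\label{norms}
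\E_A|f|\ge\frac{\|f\|}{8K},\qquad|f(\mu)|,|f(\alpha)|\le2\|f\|,\qquad|f(\mu)-f(\alpha)|\le2\xi\|f\| .
\end{equation}
Thus $u(\mu)=\E_A|u|\ge1/(8K)$ and $u(\alpha)\ge1/(16K)$. By (\ref{mass}), $P(h)/P(A)\le1+32K\xi=1+\eps$. So (\ref{err}) gives $\E_A(1-h)\ge\eps$.

Take $v$ from Lemma~\ref{basic} with $\eta=\xi^2$. The left side of (\ref{key}) is at most $T=\Delta+8\xi^2$, and $\Delta\le2\xi(1+\|v\|)$. Hence
\[
\|v\|\le8K\,\E_A|v|\le8K(4+2\xi\|v\|)\le32K+\|v\|/2,
\]
so $\|v\|\le64K$.

Let $\tau$ be any positive number with $\tau\ge16T/\eps$. By (\ref{key}) and Markov's inequality,
\[
P_A(v\le-\tau)\le\eps/16,\qquad\E_A\big[(1-h)\mathbf 1\{u+v_+>\tau\}\big]\le\eps/16 .
\]
Since $u\ge0$ on $A$ and $\E_A(1-h)\ge\eps$, it follows that $P_A(|u|\le\tau,|v|\le\tau)\ge7\eps/8$. Also $P_A(u\le-\tau)=0$. Passing from $P_A$ to $Q$, we see that $u$ and $v$ are $(\eps,\tau)$-walls and that $Q(|u|\le\tau,|v|\le\tau)\ge\eps/2$. Regularity now yields
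\begin{equation}\label{area}
\eps\le2K\tau,\qquad\eps\,[u,v]\le4K\tau^2 .
\end{equation}
The first inequality holds for every admissible $\tau$, so $T\ge\eps^2/(32K)\ge16\xi^2$. Therefore $T\le2\Delta$, and (\ref{c2}) follows from (\ref{key}). Choosing $\tau$ to be the power of two in $[16T/\eps,32T/\eps)$ gives the first part of (\ref{c1}).

Finally, write $u-v=\lambda u+z$ with $\langle z,u\rangle=0$, so that $\|z\|=[u,v]$. Evaluating at $\alpha$ gives $|\lambda|u(\alpha)=|z(\alpha)|\le2\|z\|$. Hence $\theta\le(1+32K)[u,v]$, and (\ref{area}) completes (\ref{c1}).
\end{proof}

\begin{theorem}\label{stable}
Let $Q=P_A$ have finite second moments and invertible covariance $\Sigma$, and let $A$ be linearly separable by $u$ with $\|u\|=1$. Let $h\in W_\alpha$ be $\eta$-maximal, and put $\delta=|\Sigma^{-1/2}(\alpha-\mu(A))|$.
\begin{itemize}
\item[(a)] Let $\kappa<\infty$ be the supremum of $\|f\|/\E_A|f|$ over affine $f\ne0$. If $\delta\le1/(2\kappa)$ and $\eta\le1$, then for all $0<t\le1$
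\[
\err(h)\le2P_A(u\le t)+C(\kappa\delta+\eta)/t .
\]
\item[(b)] If $P_A$ is $K$-regular and $\delta,\eta\le c$, then
\[
\err(h)\le C\big(\delta^{2/3}+\sqrt\eta\big).
\]
The constants depend only on $K$. They are absolute if $P_A$ is log-concave.
\item[(c)] If $P$ itself is log-concave, $P(A)\le1/2$, and $\delta,\eta\le c$, then $\err(h)\le C(\delta+\sqrt\eta)$.
\end{itemize}
\end{theorem}

\begin{proof}
All quantities are affine invariant, so we assume that $Q$ is isotropic. Then $\mu(A)=0$ and $|\alpha|=\delta$.

{\bf General class.} By passing to the limit we may assume $\eta>0$. We have $1/\kappa\le u(0)\le1$ and $u(\alpha)\ge1/(2\kappa)$, so (\ref{mass}) gives $P(h)/P(A)\le1+2\kappa\delta$. The function $v$ of Lemma~\ref{basic} satisfies $(u-v)(0)\le\delta(1+\|v\|)$. Hence $\|v\|\le\kappa\E_A|v|\le\kappa(8+\delta\|v\|)$, and so $\|v\|\le16\kappa$. By (\ref{key}), $\E_A[u(1-h)]\le C(\kappa\delta+\eta)$. Markov's inequality and (\ref{err}) give (a).

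{\bf Regular class.} Let $C_0\ge32K$ be a large constant, and take any $\eps$ with $C_0(\delta^{2/3}+\sqrt\eta)<\eps\le1$. Such $\eps$ exist when $c$ is small. If $\err(h)\ge3\eps$, then Lemma~\ref{corner} applies. Since $(u-v)(\alpha)=0$, we have $0<\Delta\le\delta\theta$. By (\ref{c1}),
\[
\eps\theta\le C\tau^2\le C\delta^2\theta^2/\eps^2 .
\]
As $0<\theta\le C$, we get $\eps^3\le C\delta^2$, which is false for large $C_0$. Thus $\err(h)<3\eps$ for all such $\eps$, which proves (b).

{\bf Log-concave distribution.} Now take $C_0(\delta+\sqrt\eta)<\eps\le1$ and suppose $\err(h)\ge3\eps$. Lemma~\ref{corner} applies again, because $P_A$ is log-concave. We claim that
\begin{equation}\label{wedge}
\int_{uv<0}|v|\,dP\ge c\,[u,v]^2P(A).
\end{equation}
Given this, (\ref{c1}) and (\ref{c2}) yield $\theta^2\le C\Delta\le C\delta\theta$. Then $\eps^2\le C\Delta\le C\delta^2$, which is false for large $C_0$.

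To prove (\ref{wedge}), choose $t\in(0,\infty]$ with $P(u>-t)=2P(A)$, and let $P'$ be $P$ conditioned on $u>-t$. This law is log-concave, $P'(u>0)=1/2$, and $Q\le2P'$. The norms of $L^2(Q)$ and $L^2(P')$ are equivalent on affine functions, with absolute constants. One direction is immediate. The other holds because regularity of $P'$ gives $Q\big(|f|\le\|f\|_{L^2(P')}/(4K)\big)\le1/2$.

Make $P'$ isotropic and project it onto a plane containing the gradients of $u$ and $v$. Let $\rho$ be the resulting density. By (F2), for a small constant $c_0$ the convex set $S=\{\rho\ge c_0\}$ has mass at least $3/4$ and lies within distance $C$ of the origin. On each side of the line $u=0$, the set $S$ has a convex part of area at least $c$, which therefore contains a disc of radius $c$. By convexity, $S$ contains such a disc centered on the line.

Choose orthonormal coordinates at this center so that $u$ is a positive multiple of $y_1$. Then $[-s,s]^2\subset S$ for a constant $s>0$. Write $v=b_1y_1+b_2y_2+b_0$. The coefficients are bounded by $C$, and $\beta=|b_0|+|b_2|\ge c[u,v]$. On one of the intervals $[s/2,s]$ and $[-s,-s/2]$ we have $|b_2y_2+b_0|\ge c_1\beta$. Take $y_2$ in this interval, and $y_1$ of sign opposite to $b_2y_2+b_0$ with $0<|y_1|\le c_2\beta$. For small $c_2$ the point $y$ lies in $S$, and there $uv<0$ and $|v|\ge c_1\beta/2$. Integrating over these points gives $\int_{uv<0}|v|\,dP'\ge c\beta^2$, and hence (\ref{wedge}).
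\end{proof}

If $P$ is log-concave, the mean of any fuzzy set is also the mean of a half-space or of $\R^n$ \cite[Theorem 1.1]{GHS}. Part (b) with $\delta=0$ therefore makes the other implication of \cite{BB} stable as well: for $\eta\le c$, every $\eta$-maximal set is within relative error $C\sqrt\eta$ of a linearly separable one.

\subsection{Transductive Learning from a Labeled Sample}

{\bf Problem.} The data set is $\{x_1,\dots,x_N\}\subset\R^n$. The class $A=\{x_1,\dots,x_m\}$ consists of independent draws from an unknown log-concave law $Q$, and its first $l$ points are labeled. The other points may be chosen after seeing $A$, subject only to $A$ being linearly separable from them. Following \cite{BB}, we put $\alpha=\frac1l\sum_{i\le l}x_i$ and solve
\begin{equation}\label{LP}
\text{maximize }\sum_{i=1}^Nh(x_i)\quad\text{subject to}\quad\sum_{i=1}^N(x_i-\alpha)h(x_i)=0,\quad0\le h(x_i)\le1 .
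\end{equation}
The indicator of the labeled sample is feasible. The solutions are thus the maximal elements of $W_\alpha$ for the uniform measure $P$ on the data.

The error of the sample mean is of order $\sqrt{n/l}$, so Theorem~\ref{stable}(b) suggests the rate $(n/l)^{1/3}$. The true rate is better. By Lemma~\ref{corner}, the error in the mean matters only along differences of walls, and there are few of these.

\begin{lemma}\label{few}
Let $Q$ be isotropic and log-concave on $\R^n$, and let
\[
L\ge\max\{1,\ \log n,\ \log(2/\eps),\ \log(1/\tau)\}.
\]
Then the $(\eps,\tau)$-walls can be covered by $\exp(CL^5)$ balls of radius $CL^3\tau$ in the norm $\|\cdot\|$.
\end{lemma}

\begin{proof}
{\bf Tails.} Let $w$ be a wall. Its distribution function $F$ is log-concave, and $F(-\tau)\le F(\tau)/2$. Hence $F(\tau-2t\tau)\le2^{-t}$ for all $t\ge1$, and so
\begin{equation}\label{tail}
\E_Q\exp\big(w_-/(4\tau)\big)\le C .
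\end{equation}

{\bf Conditioning on a wall.} Fix a wall $w_0$, and let $R$ be $Q$ conditioned on $w_0\le\tau$. Then $R$ is log-concave and $R\le e^LQ$. Put $k=\lceil L\rceil$. We claim that, for a small absolute constant $s$, the covariance of $R$ has fewer than $k$ eigenvalues below $s^2$.

Otherwise, by Markov's inequality, the projection of $R$ onto some $k$-dimensional subspace gives mass at least $1/2$ to a ball of radius $s\sqrt{2k}$. This ball has volume at most $(Cs)^k$. Applying (F3) to the projection of $Q$, we get $e^{-L}/2\le(Cs)^k$, which is false for small $s$.

Let $\mathcal F$ be the space of affine functions whose gradient lies in the span of the eigenvectors with eigenvalues below $s^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$ in $L^2(Q)$. Then $\dim\mathcal F\le k$, and every affine $f$ satisfies
\begin{equation}\label{var}
\Var_R f\ge s^2\|f-\Pi f\|^2 .
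\end{equation}

{\bf One scale.} Let $\Lambda\ge1$ be a large constant, $\gamma\ge\Lambda L^3\tau$, and $M=\lceil\exp(\Lambda L^4)\rceil$. The constants in this step do not depend on $\Lambda$. Suppose there are $17^kM$ walls within distance $\gamma$ of $w_0$ whose pairwise distances are at least $\gamma/2$.

A ball of radius $\gamma$ in $\mathcal F$ is covered by $17^k$ balls of radius $\gamma/8$. So $M$ of these walls, say $w_1,\dots,w_M$, have projections within $\gamma/4$ of one another. Put $d_j=w_0-w_j$. By (\ref{var}), $\Var_R(d_i-d_j)\ge(s\gamma/4)^2$ for $i\ne j$.

In coordinates $y$ that make $R$ isotropic, we have $d_j-\E_Rd_j=b_j^Ty$ with $|b_i-b_j|\ge s\gamma/4$. Sudakov's inequality \cite{Ver} gives $\E\max_jb_j^TG\ge c\gamma\sqrt{\log M}$. Applying (F4) to $\phi(y)=\max_j(b_j^Ty)_+$, we obtain
\begin{equation}\label{sud}
\E_R\max_j(d_j-\E_Rd_j)_+\ge\frac{c\gamma\sqrt{\log M}}{L}\ge c\sqrt\Lambda\,\gamma L .
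\end{equation}

On the other hand, $d_j\le\tau+(w_j)_-$ holds $R$-almost surely. Jensen's inequality, (\ref{tail}) and $R\le e^LQ$ give
\[
\E_R\max_j(w_j)_-\le4\tau\log(CMe^L)\le C\Lambda L^4\tau\le C\gamma L .
\]
Since $\|d_j\|\le\gamma$, fact (F2) gives $\E_Q\exp(c|d_j|/\gamma)\le C$, and the same argument yields $\E_R|d_j|\le C\gamma L$. The left side of (\ref{sud}) is therefore at most $C\gamma L$. This is a contradiction once $\Lambda$ is large, and we fix such a $\Lambda$.

{\bf All scales.} Let $\gamma\ge\Lambda L^3\tau$. By taking a maximal separated set, we can cover the walls within distance $\gamma$ of any given wall by $\exp(CL^4)$ balls of radius $\gamma/2$ centered at walls. Start with one ball of radius $128K$, and halve the radius until it is below $\Lambda L^3\tau$. This takes at most $CL$ steps, which proves the lemma.
\end{proof}

\begin{theorem}\label{sample}
There is an absolute constant $C_0$ with the following property. Let $x_1,\dots,x_m$ be independent draws from a log-concave law $Q$ on $\R^n$. Let $3\le l\le m$ and $\alpha=\frac1l\sum_{i\le l}x_i$, and suppose that
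\[
\eps=C_0(\log l)^4\left(\sqrt{\frac nl}+\frac1{l^{1/3}}\right)\le1 .
\]
Then with probability at least $1-1/l$ the following holds. For every $P$ and every linearly separable class $A$ such that $P_A$ is either $Q$ or the empirical law of $x_1,\dots,x_m$, every maximal $h\in W_\alpha$ satisfies $\err(h)\le3\eps$.

In particular, every solution of (\ref{LP}) then has precision and recall at least $1-3\eps$, simultaneously for all $N$ and all admissible $x_{m+1},\dots,x_N$.
\end{theorem}

\begin{proof}
Assume that $Q$ is isotropic. The constants $c,C$ below do not depend on $C_0$. For large $C_0$, the condition $\eps\le1$ forces $l$ to exceed both $n$ and any prescribed constant. Put $L=2\log l$ and $\bar x=\frac1m\sum_{i\le m}x_i$. For each power of two $\tau\in[1/l,l]$, let $\mathcal N_\tau$ be the set of centers from Lemma~\ref{few}. These sets do not depend on the sample.

With probability at least $1-1/l$, all of the following hold.
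\begin{itemize}
\item[(i)] The empirical law of $x_1,\dots,x_m$ differs from $Q$ by at most $C\sqrt{(n+L)/l}$ on every intersection of at most four closed half-spaces.
\item[(ii)] $|\alpha|,|\bar x|\le CL\sqrt{n/l}$.
\item[(iii)] $|f(x)-f(0)|\le CL^5\|f\|/\sqrt l$ for $x\in\{\alpha,\bar x\}$, all $\tau$ as above, and all $f\in\mathcal N_\tau-\mathcal N_\tau$.
\end{itemize}
Statement (i) is the uniform law of large numbers for a family of VC dimension $O(n)$, combined with the bounded differences inequality \cite{Ver}. The vectors $\sqrt l\,\alpha$ and $\sqrt m\,\bar x$ are isotropic and log-concave. So (ii) and (iii) follow from (F2) and a union bound, over $n$ coordinates and $\exp(CL^5)$ functions respectively.

Suppose that on this event some $P$, $A$ and $h$ have $\err(h)\ge3\eps$. The mean $\mu=\mu(A)$ is $0$ or $\bar x$. By (i) and (ii), Lemma~\ref{corner} applies when $C_0$ is large. It gives walls $u,v$ with $\theta\le C$ and $\Delta\le2\xi\theta$. Hence $c\eps\le\tau\le C$, so $\tau\in[1/l,l]$.

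Choose $w,w'\in\mathcal N_\tau$ within distance $CL^3\tau$ of $u$ and $v$. Apply (iii) to $w-w'$, and (ii) to the remainder $(u-v)-(w-w')$. This gives
\[
\Delta=(u-v)(\mu)-(u-v)(\alpha)\le\frac{CL^5(\theta+L^3\tau)}{\sqrt l}+CL^4\tau\sqrt{\frac nl}.
\]
By (\ref{c1}), $\Delta\ge c\eps\tau$ and $\theta\le C\sqrt\theta\le C\tau/\sqrt\eps$. Dividing by $\tau$, and then using $\eps\ge(\log l)^4l^{-1/3}$, we obtain
\[
\eps\le C\left(\frac{L^5}{\sqrt{\eps l}}+\frac{L^8}{\sqrt l}+L^4\sqrt{\frac nl}\right)\le C(\log l)^4\left(\frac1{l^{1/3}}+\sqrt{\frac nl}\right).
\]
For large $C_0$ this contradicts the definition of $\eps$.
\end{proof}

\section{Examples and Lower Bounds}

We now test the bounds on explicit classes. Coordinates are denoted by $x^{(1)},x^{(2)},\dots$. By (\ref{mass}), each half-space below is maximal for its own mean.

{\bf The exponent $2/3$.} Let $P$ be uniform on $[0,1]^n$, let $0<\omega\le1/10$, and put
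\begin{equation}\label{ex}
A=\{2x^{(1)}+x^{(2)}>2\omega\},\qquad B=\{x^{(1)}+2x^{(2)}>2\omega\}.
\end{equation}
In the first two coordinates, the complements are triangles of area $\omega^2$ with centroids $(\omega/3,2\omega/3)$ and $(2\omega/3,\omega/3)$. Their intersection has area $2\omega^2/3$. Hence $P(A\triangle B)=2\omega^2/3$ and $|\mu(A)-\mu(B)|\le\omega^3$, while the covariance of $P_A$ is at least $cI$. Thus $h=h_B$ has $\eta=0$, $\delta\le C\omega^3$ and $\err(h)\ge c\delta^{2/3}$. Adding an atom at $(-1,\dots,-1)$ makes $P(A)$ arbitrarily small without changing $\delta$ or the error.

{\bf The other exponents.} Let $P$ be uniform on $[-1,1]^n$ and $A=\{x^{(1)}>0\}$. For small $t>0$, choose $s\in(0,t)$ with $s+s^2=t-t^2$. The set $\{x^{(1)}\in[-s,0]\cup[t,1]\}$ has mean $\mu(A)$, probability $(1-s^2-t^2)P(A)$, and error $s+t$. So the term $\sqrt\eta$ cannot be improved. The half-space $\{x^{(1)}>t\}$ shows the same for the term $\delta$ in Theorem~\ref{stable}(c).

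{\bf An assumption on the class is needed.} In the plane, let $P$ be the equal mixture of the uniform law on $[1,2]^2$ and atoms at $(t,-t)$ and $(-t,t)$. For $A=\{x^{(1)}>0\}$, the half-plane $\{x^{(2)}>0\}$ has error $1$, although $\delta\to0$ as $t\downarrow0$.

Finally, both terms in Theorem~\ref{sample} are unavoidable.

\begin{theorem}\label{lower}
For all $l\ge n\ge2$ there is a log-concave $P$ on $\R^n$ with the following property. Consider any randomized method that knows $P$, receives only the mean $\alpha$ of $l$ independent draws from $P_A$, and outputs a fuzzy set $h$. Then for some half-space $A$, with probability at least $c$,
\[
\err(h)\ge c\big(\sqrt{n/l}+l^{-1/3}\big).
\]
\end{theorem}

\begin{proof}
It suffices to give one distribution for each term.

{\bf The term $\sqrt{n/l}$.} Let $P$ be standard Gaussian and $A_w=\{w^Tx>0\}$, with $w$ uniform on the unit sphere. Then $\alpha=Sw+Z/\sqrt l$. Here $S>0$ is a mean of half-normal variables and, given $w$, the vector $Z$ is an independent standard Gaussian in $w^\perp$. By the Markov and Paley--Zygmund inequalities, $S\le2$ and $|Z|^2\ge n/4$ hold together with probability at least $1/24$. In that case the angle $\varphi<\pi/2$ between $\alpha$ and $w$ is at least $c\sqrt{n/l}$.

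Let $w'$ be the reflection of $w$ in the line $\R\alpha$. The law of $(\alpha,w)$ is invariant under the orthogonal group, so $(\alpha,w')$ has the same law. The errors of $h$ with respect to $A_w$ and $A_{w'}$ are therefore identically distributed. Their sum is at least $2P(A_w\triangle A_{w'})=4\varphi/\pi$. Hence the error with respect to $A_w$ is at least $c\sqrt{n/l}$ with probability at least $1/48$. By averaging, this also holds for some fixed $w$.

{\bf The term $l^{-1/3}$.} Take $P$, $A$ and $B$ from (\ref{ex}). The last $n-2$ coordinates are independent of the first two and have the same law for both classes, so we work in the plane. Write
\[
P_A=(1-q)R+qR_A,\qquad P_B=(1-q)R+qR_B .
\]
Here $q\le\omega^2$, the law $R=P_{A\cap B}$ is log-concave with covariance at least $cI$, and $R_A,R_B$ are supported in $[0,2\omega]^2$.

Couple the two samples so that the same number $J\sim\mathrm{Bin}(l,q)$ of points comes from the second components. Condition on $J$ and on these points. If $J\le l/2$, the laws of the two sample sums are translates of one log-concave law with covariance at least $c\,l\,I$, and the translations differ by at most $3\omega J$.

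Translating an isotropic planar log-concave law by a vector $t$ changes it by at most $C|t|$ in total variation. Indeed, on each line parallel to $t$ the density is unimodal, so its variation is at most twice its supremum. By (F2), these suprema have a bounded integral over the lines. The total variation distance between the two laws of $\alpha$ is therefore at most
\[
\Pr(J>l/2)+C\omega\,\E J/\sqrt l\le2\omega^2+C\omega^3\sqrt l .
\]
For $\omega=c\,l^{-1/6}$ with $c$ small, this is at most $1/2$. No $h$ has error below $\omega^2/3$ for both $A$ and $B$. So for one of the two classes, the error is at least $\omega^2/3$ with probability at least $1/4$.
\end{proof}

\section{Conclusion}

We turned the equivalence of linear separability and maximality by probability into a quantitative statement with optimal exponents. For regular classes it is uniform in the dimension, the rarity of the class, and the distribution of the other elements. For log-concave classes, the linear program of \cite{BB} needs $\tilde O(n/\eps^2+1/\eps^3)$ labeled points, and this is optimal up to logarithms among methods based on the sample mean.

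Two questions remain for future work: the exact logarithmic factor in Theorem~\ref{sample}, and whether its rate extends to all regular classes.

\begin{thebibliography}{99}
\bibitem{BB} E. Bauman and K. Bauman. One-class semi-supervised learning: detecting linearly separable class by its mean. arXiv:1705.00797, 2017.
\bibitem{BK} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
\bibitem{CDS} C. Canonne, A. De, and R. Servedio. Learning from satisfying assignments under continuous distributions. In \emph{SODA}, 2020.
\bibitem{Chow} C. K. Chow. On the characterization of threshold functions. In \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem{DDFS} A. De, I. Diakonikolas, V. Feldman, and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. \emph{J. ACM}, 61(2), 2014.
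\bibitem{DK} I. Diakonikolas and D. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In \emph{STOC}, 2019.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.
\bibitem{DKM} R. Dyckerhoff, G. Koshevoy, and K. Mosler. Zonoid data depth: theory and computation. In \emph{COMPSTAT}, 1996.
\bibitem{GHS} S. Gilboa, P. Haim-Kislev, and B. Slomka. Isobarycentric inequalities. arXiv:2202.07527, 2022.
\bibitem{KL} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 35, 2025.
\bibitem{KM} G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25(5), 1997.
\bibitem{KT} A. Kulik and T. Tymoshkevych. Lift zonoid and barycentric representation on a Banach space with a cylinder measure. arXiv:1211.2927, 2012.
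\bibitem{LMZ} J. Lee, A. Mehrotra, and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656, 2024.
\bibitem{Liu} B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In \emph{ICML}, 2002.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30(3), 2007.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zheng} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\end{thebibliography}

\end{document}
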